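\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tr}{^{\top}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Exact Conditions for Identification]{Support Restrictions, Control Variables, and Exact Conditions for Identification of Multiple Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
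In a linear model with unrestricted heterogeneous coefficients that are mean independent of treatment given controls, \citet{NS22} showed that the mean coefficients are identified exactly when the conditional second moment matrix of the regressors is nonsingular. We keep mean independence and a finite set of treatment regimes, but let the outcome be any known Borel function of the regime and the coefficients, and let the coefficients be confined to any known Borel set. From each data distribution compatible with the model we construct a matrix whose nonsingularity, with probability one, is necessary and sufficient for identification of the mean coefficients at that distribution. Its column space determines which linear combinations are identified, and the construction gives sharp bounds on the others.

We then consider additive dummy treatments under conditional independence, with potential outcomes in a known set and a set of regimes that is closed under dropping treatments. For averages of any integrable function of a potential outcome, we find a condition on treatment assignment that is necessary and sufficient for identification at all data distributions. It depends on the function only through its degree, defined by finite differences. For counterfactual distributions and quantiles, the condition is positivity of the propensity score when the outcome set is an interval, and a rank condition on interactions of order at most $K$ when it is $\{0,\dots,K\}$.
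\end{abstract}

\maketitle

\noindent\textsc{Keywords}: Multiple treatments; Heterogeneous coefficients; Control variable; Support restriction; Conditional nonsingularity; Sharp bounds; Quantile effect.

\section{Introduction}

Evaluations of programs with several components often describe each unit by a vector of coefficients, one for each treatment, and use observed controls to account for selection into treatment. When the outcome is linear in the treatment dummies and the coefficients are mean independent of treatment given the controls, \citet[Theorem 1]{NS22} proved that average effects are identified if, and only if, the second moment matrix of the regressors is nonsingular given the controls. Their condition contains the overlap conditions of \citet{RR83} and \citet{Imbens00}.

This equivalence relies on the model being linear and the coefficients being free to take any value, because necessity is proved by translating the coefficients along a null vector of the matrix. In applications, outcomes may be bounded, discrete or censored, and effects may have known signs. A translation may then leave the model or change the data. The condition can cease to be necessary and, with a nonlinear outcome equation, it can cease to be sufficient. Identification can even depend on features of the outcome distribution other than its conditional mean.

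Our main result is a necessary and sufficient condition for identification of mean coefficients under any known Borel outcome equation and support restriction, with finitely many regimes and the same mean independence assumption. It holds separately at each distribution of the data, including boundary cases. The condition is again conditional nonsingularity, now of an average of projections on the linear combinations of coefficients that each regime reveals. These projections are constructed from the data distribution in finitely many steps, and the construction also gives sharp bounds when the condition fails. The theorem of Newey and Stouli is the linear, unrestricted case. Applied to powers of the coefficients, with finitely many regimes, our result gives bounds on moments of every order that are sharp relative to the full data distribution. The bounds of \citet{BP26} have this property at order two but not in general.

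A second result concerns nonlinear features of potential outcomes in the additive model, with a set of regimes that is closed under dropping treatments. We attach a degree to every function on the outcome set. Under conditional independence, averages of a function of degree $k$ are identified at all data distributions exactly when a rank condition holds for the treatment interactions of order at most $k$. This yields necessary and sufficient conditions for counterfactual distributions and quantiles, for which Newey and Stouli gave sufficient conditions.

\section{Modeling of Treatment Effects}

\subsection{Modeling framework}

We observe an outcome $Y$, a treatment regime $D$ in a finite set $\cD$, and controls $X$. Both $Y$ and $X$ may be Euclidean vectors. The unobserved coefficients $\beta\in\R^{J}$ satisfy
\begin{equation}
Y=g(D,\beta),\qquad \beta\in\cB, \label{eq:model}
\end{equation}
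for a known Borel function $g$ and a known nonempty Borel set $\cB$. We do not assume that $g$ is continuous or that $\cB$ is closed, convex or bounded. Fix any $r\in[1,\infty)$.

\begin{assumption}\label{as:mean}
$E(\|\beta\|^{r})<\infty$ and $E(\beta\mid D,X)=E(\beta\mid X)$.
\end{assumption}

The leading case is the additive model with $T$ dummy treatments, where $\cD\subseteq\{0,1\}^{T}$, $\beta=(\beta_0,\dots,\beta_T)\tr$ and
\begin{equation}
g(d,b)=p(d)\tr b,\qquad p(d)=\{1,d(1),\dots,d(T)\}\tr. \label{eq:linear}
\end{equation}
We write $u_0,\dots,u_T$ for the coordinate vectors of $\R^{T+1}$. \citet{NS22} take $\cB=\R^{T+1}$ and $r=2$. Monotone treatment response \citep{Manski97} corresponds to $\cB=\{b:b_1\ge0,\dots,b_T\ge0\}$, and potential outcomes known to lie in a set $\cY$ correspond to
\begin{equation}
\cB(\cY)=\{b:p(d)\tr b\in\cY\text{ for all }d\in\cD\}. \label{eq:BY}
\end{equation}
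Model \eqref{eq:model} also covers censored or grouped outcomes and systems of equations.

\subsection{Average effects}

The objects of interest are
\[
\theta=E\{c(X)\tr\beta\},
\]
where $c$ is a given bounded Borel function. In the additive model, $c=p(d)$ gives the average structural function at $d$, and $c=u_t$ gives the average effect of treatment $t$. Multiplying either by $\Pr(D=d'\mid X)/\Pr(D=d')$ gives the corresponding average among units in regime $d'$.

A \emph{structure} is a law of $(Y,D,X,\beta)$ that satisfies \eqref{eq:model} and Assumption \ref{as:mean}. Let $P$ be a law of $(Y,D,X)$ generated by some structure. The identified set for $\theta$ consists of its values over all structures that generate $P$, and $\theta$ is \emph{identified at $P$} if this set is a point. We call the law of $(D,X)$ the \emph{design}. Fix Borel versions of $\pi_d(x)=\Pr(D=d\mid X=x)$ and of the law $F_{d,x}$ of $Y$ given $D=d$ and $X=x$, and let $\cS(x)=\{d:\pi_d(x)>0\}$.

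\section{Identification Analysis}

\subsection{Main results}

Fix $x$. A unit in regime $d\in\cS(x)$ with outcome $y$ has coefficients in the set $\Gamma_d(y)=\{b\in\cB:g(d,b)=y\}$. For $\lambda\in\R^J$ define
\begin{equation}
H_d(\lambda)=\int\sup_{b\in\Gamma_d(y)}\lambda\tr b\;F_{d,x}(dy),\qquad
R_d=\{\lambda:H_d(\lambda)+H_d(-\lambda)=0\}, \label{eq:H}
\end{equation}
where $H_d$ may equal $+\infty$. The linear space $R_d$ consists of the $\lambda$ for which $\lambda\tr b$ is constant on $\Gamma_d(y)$ for almost every $y$, so that the outcome reveals $\lambda\tr\beta$.

Comparisons between regimes can reveal more. Suppose that vectors $\lambda_d$, $d\in\cS(x)$, satisfy
\begin{equation}
\sum_{d}\lambda_d=0,\qquad \sum_{d}H_d(\lambda_d)\le0,\qquad \lambda_d\notin R_d\text{ for some }d. \label{eq:step}
\end{equation}
Mean independence gives $\sum_d\lambda_d\tr E(\beta\mid D=d,X=x)=0$, which is possible only if $\lambda_d\tr\beta$ takes its largest feasible value in each regime. A \emph{reduction step} replaces each $\Gamma_d(y)$ by the set of maximizers of $\lambda_d\tr b$ on it, and recomputes \eqref{eq:H}. This is a form of facial reduction \citep{BW81}; see also \citet{Li26}.

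Repeat the step until \eqref{eq:step} has no solution. By Lemma \ref{lem:reduction} in the Appendix, for almost every $x$ this takes at most $J|\cD|$ steps, and the final spaces $R_d$ do not depend on the solutions chosen along the way. Denote the final functions and spaces by $H^*_{d,x}$ and $R^*_{d,x}$, and let $\Pi_{d,x}$ be the orthogonal projection on $R^*_{d,x}$. With sums over $d\in\cS(x)$, define
\[
M_P(x)=\sum_{d}\pi_d(x)\Pi_{d,x},\qquad
U(x,c)=\min\Big\{\sum_{d}H^*_{d,x}(\lambda_d):\sum_d\lambda_d=c\Big\}.
\]
Both are determined by $P$, $g$ and $\cB$. We write $\col M$ for the column space of a matrix $M$. All proofs are in the Appendix.

\begin{thm}\label{thm:main}
Suppose that $\cD$ is finite and that $P$ is generated by a structure satisfying \eqref{eq:model} and Assumption \ref{as:mean}. Then:
\begin{enumerate}
\item[(i)] $E(\beta)$ is identified at $P$ if, and only if, $M_P(X)$ is nonsingular with probability one;
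\item[(ii)] $\theta$ is identified at $P$ if, and only if, $c(X)\in\col M_P(X)$ with probability one;
\item[(iii)] the identified set for $\theta$ is an interval with infimum $-E[U\{X,-c(X)\}]$ and supremum $E[U\{X,c(X)\}]$, either of which may be infinite.
\end{enumerate}
\end{thm}

The next result gives the condition under which a design guarantees identification before outcomes are seen. Let
\[
R_d^0=\{\lambda:\lambda\tr b=\lambda\tr b'\text{ whenever }b,b'\in\cB\text{ and }g(d,b)=g(d,b')\},
\]
let $\Pi^0_d$ be the orthogonal projection on $R_d^0$, and put $M^0(X)=E(\Pi^0_D\mid X)$.

\begin{thm}\label{thm:design}
Suppose that $\cD$ is finite. Fix the design, and let $\mathcal P$ be the set of data distributions with this design that are generated under \eqref{eq:model} and Assumption \ref{as:mean}. Then:
\begin{enumerate}
\item[(i)] $\theta$ is identified at every $P\in\mathcal P$ if, and only if, $c(X)\in\col M^0(X)$ with probability one. Otherwise identification fails on a subset of $\mathcal P$ that is dense in total variation.
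\item[(ii)] In the additive model \eqref{eq:linear}, if $\cB$ has nonempty interior then $M^0(X)$ and $E\{p(D)p(D)\tr\mid X\}$ have the same column space. If $\cB=\R^{T+1}$, then also $M_P(X)=M^0(X)$ with probability one, for every $P\in\mathcal P$.
\end{enumerate}
\end{thm}

When $E\{p(D)p(D)\tr\}$ is nonsingular, knowing the average structural function on the support of $D$ is the same as knowing $E(\beta)$. Theorem 1 of \citet{NS22} therefore follows from Theorem \ref{thm:main}(i) and the last statement of Theorem \ref{thm:design}. Two examples show how the conclusions change when $\cB$ is restricted.

\begin{example}
Consider the additive model with monotone treatment response and $T=2^n$ treatments, $n\ge3$, labeled by binary strings of length $n$. Let $\cS(x)$ consist of the untreated regime $0$ and the $2n$ regimes that combine all treatments with a given digit in a given position, a device familiar from group testing \citep{DH00}. The matrix $E\{p(D)p(D)\tr\mid X\}$ has rank at most $2\log_2T+1$ and is singular.

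Suppose that $P$ comes from a structure in which, at each $x$, at most one treatment has a nonzero conditional average effect. This treatment may vary with $x$, and its uniqueness is not imposed as part of the model. If $d\ne0$ omits it, then
\[
H_d(u_0)+H_0(-u_0)=E(Y\mid D=d,X=x)-E(Y\mid D=0,X=x)=0.
\]
The resulting step sets $b_t=0$ in $\Gamma_d(y)$ for every treatment $t$ in $d$, so that $u_t\in R^*_{d,x}$. Each ineffective treatment belongs to such a regime. The remaining directions are supplied by $p(0)$ and by $p(d)$ for a regime containing the effective treatment. Thus $M_P(X)$ is nonsingular, and all $T$ average effects are identified at $P$.
\end{example}

\begin{example}
In the additive model let $T=2$ and $\cB=\{0\}\times[0,1]^2$. Suppose that there are no controls and that every unit receives both treatments. No reduction step is available, and the sharp bounds on $E(\beta_1)$ are $E\{\max(0,Y-1)\}$ and $E\{\min(1,Y)\}$. If $Y$ equals $0$ or $2$ with equal probabilities, then $M_P$ is the identity matrix and $E(\beta_1)=1/2$. If $Y=1$ always, the bounds are $0$ and $1$. The two cases share the same design and the same regression $E(Y\mid D,X)$. No condition stated in terms of these two objects alone can replace the condition in Theorem \ref{thm:main}.
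\end{example}

Because $\cB$ is arbitrary, Theorem \ref{thm:main} also applies under stronger forms of exogeneity. Replace $\beta$ by the vector of its monomials of degrees $1$ to $k$, replace $\cB$ by its image, and take $r=1$. Assumption \ref{as:mean} then says that the moments up to order $k$ do not depend on $D$ given $X$. The theorem gives the exact identification condition and the sharp bounds for any linear combination of these moments, relative to the whole of $P$. If $\cB$ is finite, we may instead replace $\beta$ by the vector of indicators of its possible values. Assumption \ref{as:mean} then becomes
\begin{equation}
\beta\perp D\mid X, \label{eq:CI}
\end{equation}
and the theorem covers the expectation of every function of $\beta$.

\subsection{Extensions}

We now derive explicit conditions for nonlinear features of the potential outcomes $Y(d)=p(d)\tr\beta$. Throughout this subsection we maintain the following setting.

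\begin{assumption}\label{as:additive}
The additive model \eqref{eq:linear} holds with $\cB=\cB(\cY)$, for a Borel set $\cY\subseteq\R$ with at least two points. The set $\cD$ contains each single treatment, and dropping a treatment from a regime in $\cD$ gives a regime in $\cD$.
\end{assumption}

Mutually exclusive treatments and the full set $\{0,1\}^T$ both qualify. Regimes in $\cD$ may have probability zero. For a Borel function $f:\cY\to\R$ and given bounded Borel weights $w_d$, consider
\[
\theta_f=E\Big[\sum_{d\in\cD}w_d(X)f\{Y(d)\}\Big].
\]
Examples are moments, expected utilities and distribution functions of potential outcomes, their contrasts across regimes, and their versions for the treated. In the definition of a structure we replace Assumption \ref{as:mean} by the following one, which for integrable $f\{Y(d)\}$ is implied by \eqref{eq:CI}.

\begin{assumption}\label{as:f}
For each $d\in\cD$, $f\{Y(d)\}$ is integrable and $E[f\{Y(d)\}\mid D,X]=E[f\{Y(d)\}\mid X]$.
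\end{assumption}

A \emph{$j$-cube} in $\cY$ consists of a base $y$ and positive steps $h=(h_1,\dots,h_j)$, not necessarily distinct, such that $y+\sum_{l\in I}h_l\in\cY$ for every $I\subseteq\{1,\dots,j\}$. The difference of $f$ over this cube is
\[
\Delta_hf(y)=\sum_{I\subseteq\{1,\dots,j\}}(-1)^{j-|I|}f\Big(y+\sum_{l\in I}h_l\Big).
\]
Let $\deg f$ be the supremum of the $j\ge1$ for which some $j$-cube has a nonzero difference, and zero if there is none. If $\cY$ is an interval of real numbers or of integers, $\deg f$ is the least degree of a polynomial that agrees with $f$ on $\cY$, and is infinite if there is no such polynomial. This interpretation, which our proofs do not use, follows from Newton interpolation and the theory of Fr\'echet's equation \citep[Ch.~15]{Kuczma09}.

Let $p^k(d)$ be the vector of products $\prod_{t\in A}d(t)$ over all $A\subseteq\{1,\dots,T\}$ with $|A|\le k$, so that $p^1=p$. Define
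\[
M_k(X)=E\{p^k(D)p^k(D)\tr\mid X\},\qquad c_k(X)=\sum_{d\in\cD}w_d(X)p^k(d).
\]

\begin{thm}\label{thm:degree}
Suppose that Assumptions \ref{as:additive} and \ref{as:f} hold. Fix the design and let $k=\min(\deg f,T)$. Then $\theta_f$ is identified at every data distribution with this design if, and only if,
\begin{equation}
c_k(X)\in\col M_k(X)\quad\text{with probability one}. \label{eq:degree}
\end{equation}
More precisely:
\begin{enumerate}
\item[(i)] If \eqref{eq:degree} holds, then $\theta_f=E[c_k(X)\tr M_k(X)^{+}E\{p^k(D)f(Y)\mid X\}]$, where $M^+$ is the Moore--Penrose inverse of $M$.
\item[(ii)] If \eqref{eq:degree} fails, there are two structures with the same data distribution and different values of $\theta_f$. In both, \eqref{eq:CI} holds, $\beta$ has finite support, and $\beta_1,\dots,\beta_T\ge0$.
\item[(iii)] Suppose that \eqref{eq:degree} fails. Take any structure with this design that satisfies \eqref{eq:CI} and one of the following, for almost every $x$:
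\begin{enumerate}
\item[(a)] $\cY$ is countable and each point of $\cB$ has positive probability given $X=x$;
\item[(b)] $\cY$ is an interval, $\beta$ has a Lebesgue density given $X=x$ that is positive on the interior of $\cB$, and $f$ is locally bounded and not almost everywhere equal to a polynomial of degree less than $k$.
\end{enumerate}
Then there are structures satisfying \eqref{eq:CI}, with the same data distribution, that give larger and smaller values of $\theta_f$.
\end{enumerate}
\end{thm}

The identity function has degree one on every $\cY$. Hence, even for a binary outcome and monotone treatment response, the condition of Newey and Stouli is necessary for a design to guarantee identification of $E(\beta)$. At the other extreme, the vectors $p^T(d)$ are linearly independent. For $k=T$, condition \eqref{eq:degree} therefore says that $w_d(X)=0$ whenever $\pi_d(X)=0$.

Define the distribution and quantile structural functions by $G(y,d)=\Pr\{Y(d)\le y\}$ and $Q(\tau,d)=\inf\{y:G(y,d)\ge\tau\}$. Let $k(\cY)$ be the largest $j\le T$ for which $\cY$ contains a $j$-cube.

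\begin{thm}\label{thm:quantile}
Suppose that Assumption \ref{as:additive} and conditional independence \eqref{eq:CI} hold. Fix the design, $d\in\cD$ and $\tau\in(0,1)$, and let $k=k(\cY)$. The following are equivalent:
\begin{enumerate}
\item[(i)] $p^k(d)\in\col M_k(X)$ with probability one;
\item[(ii)] $G(\cdot,d)$ is identified at every data distribution with this design;
\item[(iii)] $Q(\tau,d)$ is identified at every data distribution with this design.
\end{enumerate}
If $\cY=\{0,\dots,K\}$, then $k=\min(K,T)$. If $\cY$ is an interval, then (i) is equivalent to $\pi_d(X)>0$ with probability one. In the latter case, if (i) fails and $\beta$ has a conditional density that is positive on the interior of $\cB$, then neither $Q(\tau,d)$ nor $G(y,d)$, for any $y$ in the interior of $\cY$, is identified at the resulting data distribution.
\end{thm}

Suppose that $\cD=\{0,1\}^T$ and $\cY=\{0,\dots,K\}$ with $K\le T$. A design then guarantees identification of all $2^T$ counterfactual distributions exactly when $M_K(X)$ is nonsingular with probability one. This requires at least $\sum_{j\le K}\binom{T}{j}$ regimes at almost every $x$. The regimes with at most $K$ treatments attain this number, because their vectors $p^K(d)$ form a triangular matrix with unit diagonal. With ten treatments and three outcome levels, $56$ of the $1024$ regimes are enough. Additivity is a strong restriction in this case, since it allows each unit to respond to at most $K$ treatments, although these may differ across units.

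For continuous outcomes and treatments that can be combined, \citet[Theorem 4]{NS22} identify $G$ and $Q$ from nonsingularity of $M_1(X)$ by assuming that a single scalar unobservable drives all coefficients. Theorem \ref{thm:quantile} shows that some such restriction is needed. Without one, no pattern of assignment to other regimes guarantees identification of a quantile in a regime that lacks overlap.

\section{Discussion}

The closest earlier results concern linear models with unrestricted coefficients. \citet{NS18} and \citet{GP22} use conditional second moment matrices to identify mean coefficients with general regressors. \citet{HH25} study second and higher moments when regressors have finite support. For linear systems with general regressors, \citet{BP26} give a support condition for moments of each order that is necessary and sufficient over the whole model. They note that point identification can occur at particular distributions when their condition fails, and they characterize the set implied by the conditional moments of the outcome. They show that this set is sharp relative to the full data distribution at order two, and that it need not be at order three. With finitely many regimes, Theorem \ref{thm:main} gives the exact condition and sharp bounds relative to the full distribution at every order, and it allows nonlinear outcomes and support restrictions. For polynomial $f$ and $\cY=\R$, the condition in Theorem \ref{thm:degree} is a version of theirs. The additions are arbitrary functions and outcome sets, and the failure of identification at every structure covered by part (iii).

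Bounds based on expected support functions and duality are well established \citep{EGH10,BMM11,Schennach14}, and \citet{Lee25} develops dual bounds for random coefficient panels. The reduction step is also known. \citet{Li26} uses it in models with support and moment restrictions, and shows that for irreducible models the identified set cannot be distinguished from its moment closure in finite samples. Our contribution is to show that, carried out at each value of the controls, the reduction turns point identification into an exact rank condition.

Under conditional independence, \citet{NPS23} characterize identified expectations through the closure of the range of a linear map, and \citet{KI26} do so through additivity across potential outcomes on a restricted support. For additive treatments, Theorem \ref{thm:degree} gives a criterion that involves one integer and one finite matrix. Its proof uses finitely supported signed measures with vanishing projections, known as switching components in discrete tomography \citep{HT01}.

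Three limits should be noted. First, the number of regimes must be finite in Theorem \ref{thm:main}. Suppose that $D$ takes every positive integer value, $\beta$ is scalar, and $Y=\ind(|\beta|>1/D)$ is always zero. Mean independence forces $E(\beta)=0$, although $\beta$ may be uniform on $[-1/D,1/D]$, in which case no regime reveals it. Second, Theorem \ref{thm:design} shows that identification beyond what $M^0(X)$ guarantees can be destroyed by arbitrarily small changes in $P$. We have not studied estimation or inference. Third, under \eqref{eq:CI} with an infinite outcome set, Theorem \ref{thm:degree} does not classify the exceptional distributions at which $\theta_f$ is identified although \eqref{eq:degree} fails.

\appendix

\section{Proofs}

\subsection*{Preliminary results}

We use the following facts about standard Borel spaces \citep[Theorems 17.25, 18.1 and 21.10]{Kechris95}. The integral of a nonnegative jointly Borel function against a probability measure is jointly Borel in the remaining argument and the measure. The projection of a Borel subset of a product is universally measurable, and over that projection the subset has a universally measurable selection. For a given probability measure, such sets and maps can be made Borel by changing them on a null set.

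We also use two facts about convex sets in Euclidean space, where $\ri$ denotes relative interior \citep[Theorem 11.2 and Corollary 16.4.1]{Rockafellar70}.
\begin{enumerate}
\item[(C1)] If a linear subspace does not meet a nonempty relatively open convex set, then some linear functional vanishes on the subspace and is negative on the set.
\item[(C2)] If finitely many convex sets $A_d$ have support functions $H_d$ and $\bigcap_d\ri A_d\ne\emptyset$, then the support function of $\bigcap_dA_d$ at $c$ is $\min\{\sum_dH_d(\lambda_d):\sum_d\lambda_d=c\}$.
\end{enumerate}

The first lemma is a version of the usual interchange of supremum and integral that preserves a moment condition.

\begin{lem}\label{lem:selection}
Let $\mathcal Z$ and $\mathcal V$ be standard Borel spaces, $F$ a probability measure on $\mathcal Z$, and $W\subseteq\mathcal Z\times\mathcal V$ a Borel set. Let $\psi:W\to\R$ and $\omega:W\to[0,\infty)$ be Borel, with $|\psi|\le C(1+\omega)$ for a constant $C$. Call a Borel map $v:\mathcal Z\to\mathcal V$ admissible if $(z,v(z))\in W$ almost everywhere and $\int\omega(z,v(z))F(dz)<\infty$. If an admissible map exists, then $\psi^*(z)=\sup\{\psi(z,v):(z,v)\in W\}$ is universally measurable and
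\[
\sup_{v\text{ admissible}}\int\psi(z,v(z))F(dz)=\int\psi^*\,dF\in(-\infty,\infty].
\]
\end{lem}

\begin{proof}
Each set $\{\psi^*>a\}$ is the projection of a Borel set, which gives measurability. Let $v_0$ be admissible and put $\psi_0(z)=\psi(z,v_0(z))$. Then $\psi_0$ is integrable and $\psi^*\ge\psi_0$ almost everywhere, so the right side is well defined. It is clearly at least the left side.

For $n\ge1$, define $\psi_n$ in the same way as $\psi^*$ with the extra constraint $\omega\le n$, where $\sup\emptyset=-\infty$. Each $\psi_n$ is bounded above and universally measurable, and $\psi_n\uparrow\psi^*$. Take Borel versions, and consider the Borel set
\[
\{(z,v)\in W:\ \omega(z,v)\le n,\ \psi(z,v)\ge\psi_n(z)-1/n,\ \psi(z,v)>\psi_0(z)\}.
\]
Let $v_n$ be a selection from this set over its projection and equal $v_0$ elsewhere, modified on a null set to be Borel. It is admissible. The projection contains almost every $z$ with $\psi_n(z)-1/n>\psi_0(z)$, so almost everywhere
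\[
\psi(z,v_n(z))\ge\max\{\psi_0(z),\psi_n(z)-1/n\}.
\]
The right side increases to $\psi^*$, and monotone convergence completes the proof.
\end{proof}

Fix $x$, and identify the sets $\Gamma_d(y)$ with their Borel graph $\Gamma_d=\{(y,b):b\in\Gamma_d(y)\}$. Let $\cK_d$ be the set of laws $\kappa$ of $(Y,\beta)$ that are concentrated on $\Gamma_d$, have $Y$-marginal $F_{d,x}$, and satisfy $\int\|b\|^r\,d\kappa<\infty$. Let $A_d=\{\int b\,d\kappa:\kappa\in\cK_d\}$. We use the same notation at every stage of the reduction.

\begin{lem}\label{lem:regime}
If $\Gamma_d$ is Borel and $\cK_d$ is nonempty, then $A_d$ is convex with support function $H_d$. The set $R_d$ is the orthogonal complement of the span of $A_d-A_d$, and it consists of the $\lambda$ for which $\lambda\tr b$ is constant on $\Gamma_d(y)$ for $F_{d,x}$-almost every $y$.
\end{lem}

\begin{proof}
The set $\cK_d$ is convex, and hence so is $A_d$. Apply Lemma \ref{lem:selection} with $z=y$, $F=F_{d,x}$, and $W$ the set of $(y,v)$ such that $v$ is a probability measure on $\Gamma_d(y)$ with finite $r$th moment. Take $\psi=\int\lambda\tr b\,dv$ and $\omega=\int\|b\|^r\,dv$. The admissible maps are the conditional laws of $\beta$ given $Y$ under members of $\cK_d$. Since point masses are allowed, $\psi^*(y)=\sup_{b\in\Gamma_d(y)}\lambda\tr b$. Thus $H_d$ is the support function of $A_d$.

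It follows that $H_d(\lambda)+H_d(-\lambda)$ is the supremum minus the infimum of $\lambda\tr a$ over $a\in A_d$. By \eqref{eq:H} it is also the integral of the supremum minus the infimum of $\lambda\tr b$ over $b\in\Gamma_d(y)$. This gives both descriptions of $R_d$.
\end{proof}

A \emph{solution at $x$} is a family $\kappa_d\in\cK_d$, $d\in\cS(x)$, for the initial sets $\Gamma_d$, whose means $\int b\,d\kappa_d$ are all equal. Let $A(x)$ be the set of these common means. The laws of $(Y,\beta)$ given $(D,X)$ under any structure generating $P$ form a solution at almost every $x$.

\begin{lem}\label{lem:reduction}
Suppose that a solution at $x$ exists. Then:
\begin{enumerate}
\item[(i)] the reduction stops after at most $J|\cD|$ steps, the spaces $R_d$ never shrink, and every solution is concentrated on the final sets $\Gamma_d^*$;
\item[(ii)] the span of $A(x)-A(x)$ is the null space of $M_P(x)$, and $\sup_{q\in A(x)}c\tr q=U(x,c)$ for all $c\in\R^J$;
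\item[(iii)] $R^*_{d,x}$ consists of the $\lambda$ such that, for every solution, $\lambda\tr\beta$ is almost surely a function of $Y$ under $\kappa_d$. In particular, it does not depend on the steps chosen.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Suppose that the current sets are Borel and carry every solution, as is true initially. Let $(\lambda_d)$ satisfy \eqref{eq:step}. Choose a Borel function $s_d(y)$ equal almost everywhere to $\sup_{b\in\Gamma_d(y)}\lambda_d\tr b$. Up to a null set of values of $y$, the step produces the Borel sets $\{(y,b)\in\Gamma_d:\lambda_d\tr b=s_d(y)\}$, and we use these versions. For a solution with common mean $q$,
\[
0=\sum_d\lambda_d\tr q=\sum_d\int\lambda_d\tr b\,d\kappa_d\le\sum_dH_d(\lambda_d)\le0 .
\]
The first inequality holds term by term, so each term is an equality. Hence $\lambda_d\tr b=s_d(y)$ almost surely under $\kappa_d$, and the new sets carry every solution. By Lemma \ref{lem:regime}, the new $R_d$ contains the old $R_d$ and $\lambda_d$. Thus $\sum_d\dim R_d$ rises by at least one at each step, and it cannot exceed $J|\cD|$.

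(ii) Let $\cK_d^*$ and $A_d^*$ correspond to the final sets. By (i), $A(x)=\bigcap_dA_d^*$. We claim that the sets $\ri A_d^*$ have a common point. Otherwise $\prod_d\ri A_d^*$ does not meet the subspace $\{(q,\dots,q):q\in\R^J\}$. By (C1), some functional $(a_d)\mapsto\sum_d\lambda_d\tr a_d$ vanishes on this subspace and is negative on $\prod_d\ri A_d^*$. The first property gives $\sum_d\lambda_d=0$, and the second gives $\sum_dH^*_{d,x}(\lambda_d)\le0$. The functional is zero at $(q,\dots,q)$ for $q\in A(x)$, so it is not constant on $\prod_dA_d^*$. By Lemma \ref{lem:regime}, $\lambda_d\notin R^*_{d,x}$ for some $d$. Then \eqref{eq:step} has a solution, contradicting termination.

Let $q^*\in\bigcap_d\ri A_d^*$ and $L=\bigcap_d(R^*_{d,x})^\perp$. Lemma \ref{lem:regime} gives $A(x)-A(x)\subseteq L$. Conversely, if $a\in L$ then $q^*+\epsilon a$ belongs to each of the finitely many $A_d^*$ for small $\epsilon>0$. Hence $A(x)-A(x)$ spans $L$. Since $a\tr M_P(x)a=\sum_d\pi_d(x)\|\Pi_{d,x}a\|^2$, the null space of $M_P(x)$ is $L$. The formula for the supremum follows from (C2).

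(iii) Each $\lambda\in R^*_{d,x}$ has the stated property, by (i) and Lemma \ref{lem:regime}. If $\lambda\notin R^*_{d,x}$, there are $\kappa,\kappa'\in\cK_d^*$ under which $\lambda\tr\beta$ has different means. Since $q^*\in\ri A_d^*$, for small $\epsilon>0$ there is $\kappa''\in\cK_d^*$ such that $\beta$ has mean $q^*$ under $\epsilon\kappa+\epsilon\kappa'+(1-2\epsilon)\kappa''$. This mixture is the component for regime $d$ of a solution. If $\lambda\tr\beta$ were a function of $Y$ under the mixture, it would be the same function under $\kappa$ and $\kappa'$. These have the same $Y$-marginal, so the two means would agree, a contradiction.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

Apply Lemma \ref{lem:selection} with $z=x$, $F$ the law of $X$, and $v=(\kappa_d)_{d\in\cD}$ a family of laws of $(Y,\beta)$. Let $W$ be the set of $(x,v)$ such that $(\kappa_d)_{d\in\cS(x)}$ is a solution at $x$. The restrictions on supports, marginals, moments and means that define a solution are Borel conditions, so $W$ is Borel. With $q$ the common mean, take
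\[
\psi(x,v)=c(x)\tr q,\qquad \omega(x,v)=\sum_{d\in\cS(x)}\pi_d(x)\int\|b\|^r\,d\kappa_d .
\]
The bound on $|\psi|$ holds because $c$ is bounded and $\|q\|\le1+\omega$.

The conditional laws of a structure generating $P$ define an admissible map. Conversely, given an admissible map, draw $(D,X)$ from the design and then $(Y,\beta)$ from $\kappa_D(X)$. This is a structure generating $P$. Under this correspondence $\theta=\int\psi(x,v(x))F(dx)$. By Lemma \ref{lem:reduction}(ii), $\psi^*(x)=U\{x,c(x)\}$ almost everywhere, so the supremum of the identified set is $E[U\{X,c(X)\}]$. Replacing $c$ by $-c$ gives the infimum. Mixtures of structures with the same design are structures, so the identified set is an interval. This proves (iii).

The length of the interval is the expectation of
\[
U\{X,c(X)\}+U\{X,-c(X)\}=\sup_{q,q'\in A(X)}c(X)\tr(q-q')\ge0 .
\]
By Lemma \ref{lem:reduction}(ii), this variable vanishes exactly when $c(X)$ is orthogonal to the null space of the symmetric matrix $M_P(X)$, that is, when $c(X)\in\col M_P(X)$. This proves (ii). Taking $c$ to be each coordinate vector in turn gives (i). \qed

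\subsection*{Proof of Theorem \ref{thm:design}}

(i) By Lemmas \ref{lem:regime} and \ref{lem:reduction}(i), $R_d^0\subseteq R^*_{d,x}$. The column spaces of $M^0(x)$ and $M_P(x)$ are the sums of these respective spaces over $d\in\cS(x)$. Hence $\col M^0(X)\subseteq\col M_P(X)$, and sufficiency follows from Theorem \ref{thm:main}.

The space $(R_d^0)^\perp$ is spanned by the differences $b-b'$ with $b,b'\in\cB$ and $g(d,b)=g(d,b')$. Choose finitely many spanning pairs for each $d$, and let $\cB_0\subseteq\cB$ be a nonempty finite set containing all their members. Take a structure generating any $P\in\mathcal P$. Mix it, with weight $\epsilon\in(0,1)$ on the second component, with the structure that has the same design and has $\beta$ uniform on $\cB_0$ and independent of $(D,X)$. The mixture generates some $P_\epsilon\in\mathcal P$ within $\epsilon$ of $P$ in total variation.

Carry out the reduction for $P_\epsilon$. For almost every $x$, every $d\in\cS(x)$ and every $b\in\cB_0$, the point $(g(d,b),b)$ is an atom of the conditional law of the mixture. It therefore belongs to $\Gamma_d^*$, by Lemma \ref{lem:reduction}(i), and $g(d,b)$ is an atom of $F_{d,x}$. By Lemma \ref{lem:regime}, each $\lambda\in R^*_{d,x}$ is orthogonal to the differences chosen for $d$. Thus $R^*_{d,x}=R_d^0$, and $M_{P_\epsilon}(X)=M^0(X)$ with probability one. If the condition on $c$ fails, Theorem \ref{thm:main} shows that $\theta$ is not identified at $P_\epsilon$, for any $P$ and $\epsilon$.

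(ii) If $\cB$ contains a ball, the differences $b-b'$ above span the orthogonal complement of $p(d)$. Hence $R_d^0$ is the span of $p(d)$, and both column spaces equal the span of $\{p(d):d\in\cS(X)\}$. If $\cB=\R^{T+1}$, each $\Gamma_d(y)$ is a hyperplane with normal $p(d)$. Then $R_d=R_d^0$, and $H_d(\lambda)=\infty$ for $\lambda\notin R_d$. Thus \eqref{eq:step} has no solution and $M_P(X)=M^0(X)$. \qed

\subsection*{Proof of Theorem \ref{thm:degree}}

The equivalence follows from (i) and (ii).

We first prove (i). If $A$ is the set of treatments in some regime in $\cD$, define
\[
\gamma_A=\sum_{I\subseteq A}(-1)^{|A|-|I|}f\Big(\beta_0+\sum_{t\in I}\beta_t\Big),
\]
and otherwise put $\gamma_A=0$. By Assumption \ref{as:additive}, every argument of $f$ here is a potential outcome $Y(d)$ with $d\in\cD$. Thus $\gamma_A$ is integrable and mean independent of $D$ given $X$. M\"obius inversion gives $f\{Y(d)\}=\sum_A\gamma_A\prod_{t\in A}d(t)$ for $d\in\cD$.

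If $\beta_t=0$ for some $t\in A$, the sum defining $\gamma_A$ vanishes. Otherwise it is, up to sign, the difference of $f$ over a cube in $\cY$ with steps $|\beta_t|$, $t\in A$. Hence $\gamma_A=0$ when $|A|>k$, and $f\{Y(d)\}=p^k(d)\tr\gamma$ with $\gamma=(\gamma_A)_{|A|\le k}$. It follows that
\[
\theta_f=E\{c_k(X)\tr E(\gamma\mid X)\},\qquad E\{p^k(D)f(Y)\mid X\}=M_k(X)E(\gamma\mid X).
\]
Under \eqref{eq:degree}, $c_k\tr M_k^+M_k=c_k\tr$ with probability one, which proves (i).

Now suppose that \eqref{eq:degree} fails. Then $k\ge1$, since the condition always holds for $k=0$. We prove (ii) and (iii) in four steps.

\emph{Step 1: a signed measure that the assigned regimes cannot detect.} The null space of $M_k(x)$ consists of the vectors orthogonal to $p^k(d)$ for all $d\in\cS(x)$. There are finitely many possible sets $\cS(x)$, and each null space has a finite basis. Hence there are a set $\cS$, a Borel set $\cX_1$ of positive probability on which $\cS(x)=\cS$, and a linear combination $\alpha(d)$ of the components of $p^k(d)$, such that
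\begin{equation}
\alpha(d)=0\quad(d\in\cS),\qquad \sum_{d\in\cD}w_d(x)\alpha(d)>0\quad(x\in\cX_1). \label{eq:alpha}
\end{equation}
Put $d(0)=1$. By padding each monomial with factors $d(0)$, we can write
\[
\alpha(d)=\sum_{i\in\{0,\dots,T\}^k}a_i\,d(i_1)\cdots d(i_k).
\]
For positive steps $h=(h_1,\dots,h_k)$, to be chosen below, define signed measures on $\R^{T+1}$ and on $\R$ by
\[
\sigma=\sum_ia_i\,(\delta_{h_1u_{i_1}}-\delta_0)*\cdots*(\delta_{h_ku_{i_k}}-\delta_0),\qquad
\xi=(\delta_{h_1}-\delta_0)*\cdots*(\delta_{h_k}-\delta_0),
\]
where $\delta$ denotes a point mass and $*$ convolution. Because $d(t)\in\{0,1\}$, the image of $\delta_{h_lu_t}-\delta_0$ under $b\mapsto p(d)\tr b$ is $d(t)(\delta_{h_l}-\delta_0)$. Taking images under a linear map commutes with convolution. Therefore, for each $d\in\cD$,
\begin{equation}
\text{the image of $\sigma$ under $b\mapsto p(d)\tr b$ is }\alpha(d)\,\xi. \label{eq:image}
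\end{equation}
The measure $\sigma$ has total mass zero. It is nonzero, because $\xi(\{0\})=(-1)^k$ and $\alpha(d)\ne0$ for some $d$. Let $N$ be its finite support and $\|\sigma\|$ its total variation norm. Each $s\in N$ has nonnegative coordinates, and for each $d$ the number $p(d)\tr s$ equals $\sum_{l\in I}h_l$ for some $I\subseteq\{1,\dots,k\}$.

\emph{Step 2: perturbing a structure.} Let $V$ be the set of $b$ such that, for every $d\in\cD$, $p(d)\tr b$ is the base of a cube in $\cY$ with steps $h$. For $b\in V$ we have $b+N\subseteq\cB$, and \eqref{eq:image} gives
\[
\Phi(b,x)\equiv\sum_{d\in\cD}w_d(x)\sum_{s\in N}\sigma(\{s\})f\{p(d)\tr(b+s)\}
=\sum_{d\in\cD}w_d(x)\alpha(d)\,\Delta_hf\{p(d)\tr b\}.
\]
Consider a structure satisfying \eqref{eq:CI}, and let $\nu_x$ be the law of $\beta$ given $X=x$. Suppose that $\eta_x$ is a signed measure on $V$, depending measurably on $x$ and zero for $x\notin\cX_1$, such that
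\begin{equation}
\|\sigma\|\,(\delta_s*|\eta_x|)\le\nu_x\qquad(s\in N). \label{eq:dominate}
\end{equation}
Then $|\sigma*\eta_x|\le\nu_x$, so the two measures $\nu_x\pm\sigma*\eta_x$ are probability laws bounded by $2\nu_x$. Using them as laws of $\beta$ given $(D,X)$ defines two structures that satisfy \eqref{eq:CI} and inherit the support and integrability properties of the original one. By \eqref{eq:alpha} and \eqref{eq:image}, the law of $p(d)\tr\beta$ given $X=x$ is unchanged for each $d\in\cS(x)$. The data distribution is therefore unchanged. The value of $\theta_f$ changes by
\begin{equation}
\pm E\Big\{\int\Phi(b,X)\,\eta_X(db)\Big\}, \label{eq:change}
\end{equation}
where the integral converges absolutely by \eqref{eq:dominate}. It remains to make \eqref{eq:change} nonzero.

\emph{Step 3: parts (ii) and (iii)(a).} A difference over a $(j+1)$-cube is the difference of two differences over $j$-cubes. Since $1\le k\le\deg f$, there is thus a $k$-cube with base $y$ and steps $h$ such that $\Delta_hf(y)\ne0$. Use these steps. As $p(d)\tr u_0=1$ for all $d$, we have $yu_0\in V$ and
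\[
\Phi(yu_0,x)=\Delta_hf(y)\sum_dw_d(x)\alpha(d),
\]
which is nonzero and of constant sign on $\cX_1$. Set
\[
\eta_x=\ind(x\in\cX_1)\,\|\sigma\|^{-1}\min_{s\in N}\nu_x(\{yu_0+s\})\;\delta_{yu_0}.
\]
Then \eqref{eq:dominate} holds, and \eqref{eq:change} is nonzero if the minimum is positive almost everywhere. This is so in case (iii)(a). It is also so when $\nu_x$ is uniform on $yu_0+N$ for every $x$. All points $b$ of this finite set have $b_1,\dots,b_T\ge0$, which proves (ii).

\emph{Step 4: part (iii)(b).} Take equal steps $h=(\epsilon,\dots,\epsilon)$, and let $I_\epsilon$ be the open interval of $y$ such that $y$ and $y+k\epsilon$ are interior to $\cY$. There is an $\epsilon>0$ for which $\Delta_hf$ is not almost everywhere zero on $I_\epsilon$. Suppose not, and convolve $f$ with a smooth kernel of small support. On a given compact subinterval of the interior of $\cY$, the resulting smooth function has vanishing $k$th differences for all small $\epsilon$. Its $k$th derivative is then zero, so it is a polynomial of degree less than $k$. These polynomials converge to $f$ in $L^1$ on the subinterval as the kernel shrinks. Hence $f$ is almost everywhere such a polynomial on every compact subinterval, and so on $\cY$, contrary to assumption.

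Fix such an $\epsilon$, and let $O=\{b:p(d)\tr b\in I_\epsilon\text{ for all }d\in\cD\}$. This is an open subset of $V$, and $O+N$ lies in the interior of $\cB$. We claim that $\Phi(\cdot,x)$ is not almost everywhere zero on $O$, for any $x\in\cX_1$. Choose a continuous $\chi$ with compact support in $I_\epsilon$ such that $\int\chi(y)\Delta_hf(y)\,dy\ne0$. For $z\in\R^T$ near zero, $(b_0,z)\in O$ whenever $b_0$ is in the support of $\chi$, and
\[
\int\chi(b_0)\,\Phi\{(b_0,z),x\}\,db_0=\sum_dw_d(x)\alpha(d)\int\chi(y-d\tr z)\,\Delta_hf(y)\,dy .
\]
The right side is continuous in $z$ and, by \eqref{eq:alpha}, nonzero at $z=0$. It is thus nonzero on a neighborhood of zero, and the claim follows from Fubini's theorem.

Let $\varphi(b\mid x)$ be a jointly measurable version of the conditional density of $\beta$, and let $\eta_x$ have density
\[
\ind(x\in\cX_1,\,b\in O)\,\sign\{\Phi(b,x)\}\,\|\sigma\|^{-1}\min_{s\in N}\varphi(b+s\mid x).
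\]
Then \eqref{eq:dominate} holds. The minimum is positive almost everywhere on $O$, so the claim shows that $\int\Phi(b,x)\,\eta_x(db)>0$ for almost every $x\in\cX_1$. Hence \eqref{eq:change} is nonzero. \qed

\subsection*{Proof of Theorem \ref{thm:quantile}}

Every $f$ satisfies $\min(\deg f,T)\le k$. Condition (i) says that $p^k(d)$ is in the span of $\{p^k(d'):d'\in\cS(X)\}$, and by taking subvectors it implies the same statement at each lower order. Theorem \ref{thm:degree}(i), applied to $f=\ind(\cdot\le y)$ with all weight on $d$, then gives (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. Take a $k$-cube with base $y$ and steps $h$, and let $f=\ind(\cdot\le y)$. Then $\Delta_hf(y)=(-1)^k$, so $\min(\deg f,T)=k$. By Theorem \ref{thm:degree}(ii), two structures satisfying \eqref{eq:CI} have the same data distribution and have values $G_1<G_2$ of $G(y,d)$. For $a<1$ close enough to one, there is $\zeta\in[0,1]$ such that
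\[
(1-a)(G_1+G_2)/2+a\zeta=\tau .
\]
Consider a third structure with the same design, in which $\beta$ is independent of $(D,X)$ and equals $yu_0$ with probability $\zeta$ and $(y+h_1)u_0$ otherwise. Mix each of the first two structures with the third, giving the third weight $a$. The two mixtures satisfy \eqref{eq:CI} and have the same data distribution. In the first $G(y,d)<\tau$, so $Q(\tau,d)>y$. In the second $G(y,d)>\tau$, so $Q(\tau,d)\le y$. Thus (iii) fails.

A $j$-cube contains at least $j+1$ distinct points, and $\{0,\dots,K\}$ contains the cube with base zero and $j$ unit steps for each $j\le K$. This gives $k=\min(K,T)$. An interval contains cubes of every dimension, so there $k=T$. When regimes and subsets of treatments are ordered by size in the same way, the vectors $p^T(d')$, $d'\in\{0,1\}^T$, form a triangular matrix with unit diagonal. They are therefore linearly independent, and (i) says that $d\in\cS(X)$ with probability one.

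Finally, suppose that $\cY$ is an interval, that (i) fails, and that the density condition holds. For interior $y$, the function $\ind(\cdot\le y)$ is bounded, has infinite degree, and is not almost everywhere a polynomial. By Theorem \ref{thm:degree}(iii)(b), both larger and smaller values of $G(y,d)$ are compatible with the data. Since $Y(d)$ has a density, $y=Q(\tau,d)$ satisfies $G(y,d)=\tau$ and is interior to $\cY$. A structure with a smaller value of $G(y,d)$ has a larger $\tau$-quantile, so $Q(\tau,d)$ is not identified. \qed

\end{document}
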